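\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}

\title[Order versus auxiliary variables]{Order versus auxiliary variables\\ for controlled Lagrangians}
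\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider smooth control systems of $N$ equations of order $m$, and ask how many auxiliary variables are needed to make them part of Euler-Lagrange equations of normal type for a controlled Lagrangian of order $r$. The Lagrangian may be time dependent and degenerate. For all $N$, $m$ and $r$ we find the exact worst case answer to the local problem. In particular, it is $(m-1)N$ for $r=1<m$, it is $N$ for $r=m-1$, and it is $\lceil mN/(m+1)\rceil$ for every $r\geq m$. In the last case the construction is global when the system is uniformly Lipschitz in the state. Thus, of the $N$ multipliers used by Cardin, Giannotti and Spiro, one in every $m+1$ can be removed, and in general no more. The lower bounds hold for an explicit polynomial system with many controls, and for generic germs of systems with sufficiently many controls.
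\end{abstract}

\maketitle

\section{Introduction}

In \cite{CGS}, Cardin, Giannotti and Spiro extended the approach of \cite{CS} to the Pontryagin Maximum Principle (PMP) to constraints that are the Euler-Lagrange equations of a controlled Lagrangian of any order. One benefit they emphasise is a saving in auxiliary variables. Consider a control system
\begin{equation}\label{system}
x_{(m)}=f(t,x_{(0)},\ldots,x_{(m-1)},u),\qquad x\in\bR^N,\quad u\in\bR^M,
\end{equation}
where $x_{(j)}=d^jx/dt^j$. The classical treatment reduces it to first order and then adds the adjoint variables. This gives a Lagrangian of order $1$ with $(2m-1)N$ variables besides $x$. The Lagrangian of \cite[Sect.~8.2]{CGS},
\begin{equation}\label{LCGS}
L=p\cdot\big(x_{(m)}-f\big),
\end{equation}
has order $m$ and only $N$ such variables.

We determine how far this exchange of variables for derivatives can be pushed. For $r\geq1$ set $\mu=\max\{m-r-1,0\}$ and
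\begin{equation}\label{kappa}
\kappa(N,m,r)=\left\lceil\frac{mN}{\min\{m,r\}+1}\right\rceil+\left\lceil\frac{\mu N}{\min\{\mu,r\}+1}\right\rceil-\ve ,
\end{equation}
where $\ve=1$ if both divisions leave remainder $1$, and $\ve=0$ otherwise. We prove that every smooth system \eqref{system} is locally a subsystem of Euler-Lagrange equations of normal type, for a Lagrangian of order $r$ with at most $\kappa(N,m,r)$ auxiliary variables. For each $N$ and $m$ we also exhibit a polynomial system, with many controls, for which this number cannot be lowered for any $r$.

Our Lagrangians may be degenerate and may depend on time and on the controls, but not on the derivatives of the controls. In the lower bound they are not assumed to be linear in the auxiliary variables, or to be related in any way to the adjoint equation.

For $m\geq2$, the formula shows that the count $N$ of \cite{CGS} is optimal at order $m-1$, which \eqref{LCGS} reaches after one integration by parts. At order $m$ one can save $\lfloor N/(m+1)\rfloor$ more variables, and higher orders give no further gain in the worst case. At order $1$, the classical count $(2m-1)N$ can be lowered to $(m-1)N$.

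Making a system variational by adding one multiplier for each equation goes back to Bateman \cite{Ba}. In control theory this is the adjoint system of \cite{PBGM}, and Crouch and van der Schaft \cite{CvdS} studied it as the Hamiltonian extension. The sequel \cite{CGS2} of \cite{CGS} weakens the regularity assumptions. It uses the same $N$ multipliers and refers to them as a minimal set. For $m=2$, a first order Lagrangian with $N$ auxiliary variables is studied by Konopik et al.\ \cite{Ko}. Their count is optimal, since $\kappa(N,2,1)=N$. For equations without controls, see \cite{GK} on first order actions and \cite{SS} on reducing the number of auxiliary fields for linear field equations. We have not found in the literature an improvement on the count $N$ for general systems \eqref{system}, or a lower bound valid for all Lagrangians.

In Sect.~\ref{overview} we outline the method and state the results. The definitions are in Sect.~\ref{prelim} and the construction is in Sect.~\ref{construction}. In Sect.~\ref{adjoint} we locate the adjoint equation inside an arbitrary variational formulation. The lower bounds are proved in Sect.~\ref{anyorder} and Sect.~\ref{loworder}. Sect.~\ref{final} contains examples and remarks.

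\section{An outline of the method and main results}\label{overview}

\subsection{The Pontryagin system}
Set $\xi=(x_{(0)},\ldots,x_{(m-1)})\in\bR^{mN}$ and write \eqref{system} as $\dot\xi=F(t,\xi,u)$. The Euler-Lagrange equations of
\begin{equation}\label{L0}
L_0=\lambda\,(\dot\xi-F(t,\xi,u)),\qquad\lambda\in(\bR^{mN})^*,
\end{equation}
form the \emph{Pontryagin system}
\begin{equation}\label{pont}
\dot\xi=F,\qquad\dot\lambda=-\lambda F_\xi .
\end{equation}
The Lagrangian \eqref{LCGS} comes from $L_0$ by eliminating $2(m-1)N$ variables. Both are examples of \emph{variational models} of \eqref{system}. These are the controlled Lagrangians whose Euler-Lagrange equations are of normal type and contain \eqref{system} as a subsystem (Definition~\ref{model}).

\subsection{A road map}
The construction eliminates other variables from $L_0$. We take linear combinations of the components of $\xi$ whose coefficients vary quickly in time. For $r\leq m$, each combination and its first $r$ derivatives can supply $r+1$ coordinates on the state space. So about $mN/(r+1)$ combinations describe the system, and each needs one multiplier. This is the first term of \eqref{kappa}. If $r<m-1$, some combinations must involve derivatives of $x$, and then they are auxiliary variables themselves. This is the second term.

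The lower bound has three steps.
\begin{itemize}
\item[(a)] Every model has a symplectic phase space, whose linearised dynamics contains the adjoint equation. If there are enough controls and few variables, motion in the adjoint directions leaves $\xi$ fixed.
\item[(b)] For control variations that do not affect $x$, the response of $\p L/\p u$ passes through the $k$ auxiliary variables, apart from an instantaneous term. Commutators with multiplication by $t$ remove this term, and a rank count gives $(m+1)k\geq mN$.
\item[(c)] If $r<m$, the control variations generate all the adjoint directions. We can then count separately the variables that detect these directions and those that carry the high derivatives of $x$.
\end{itemize}

\subsection{Main results}

\begin{theo}\label{thA}
Let $f$ be smooth and $r\geq1$.
\begin{itemize}
\item[(i)] At every point $(t_0,\xi_0,u_0)$, the system \eqref{system} has a local variational model of order $r$ with at most $\kappa(N,m,r)$ auxiliary variables.
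\item[(ii)] If $f$ is defined on $[0,T]\times\bR^{mN}\times K$, with $K\subset\bR^M$, and $f_\xi$ is bounded, there is a global model of order $m$ with $\lceil mN/(m+1)\rceil$ auxiliary variables.
\end{itemize}
In both cases the normal form of the Euler-Lagrange equations is \eqref{pont}.
\end{theo}

The lower bounds concern \emph{rich} systems (Definition~\ref{rich}). They include the polynomial, control-affine system \eqref{hard} and generic germs with sufficiently many controls.

\begin{theo}\label{thB}
If \eqref{system} is rich, then for every $r\geq 1$ each of its local variational models of order $r$ has at least $\kappa(N,m,r)$ auxiliary variables. In particular, no model of any order has fewer than $\lceil mN/(m+1)\rceil$.
\end{theo}

The needle argument of \cite{CGS} uses a continuity property of the Pontryagin function $-L$. Definition~\ref{stable} gives a natural condition for it, \emph{needle stability}, which \eqref{LCGS} satisfies. Under this condition the count of \cite{CGS} cannot be improved.

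\begin{theo}\label{thC}
If \eqref{system} is rich, each of its needle stable local variational models, of any order, has at least $N$ auxiliary variables.
\end{theo}

\section{Preliminaries}\label{prelim}

\subsection{Notation}
All data are $C^\infty$. A \emph{differential function}, written with square brackets, is a function of $t$ and of finitely many derivatives of its arguments. The total derivative $D$ acts on all arguments, controls included. A \emph{controlled Lagrangian of order $r$} is a function $L(t,q_{(0)},\ldots,q_{(r)},u)$, which need not actually depend on $q_{(r)}$. Its Euler-Lagrange expressions are
\[
E(L)=E_q(L)=\sum_{j\geq0}(-D)^j\frac{\p L}{\p q_{(j)}} .
\]
Two systems of differential equations in the same unknowns are \emph{equivalent} if, locally in the jet space, each equation of either system is a linear combination of the equations of the other and of their total derivatives, with differential functions as coefficients.

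\begin{rem}
In \cite[Sect.~3.2]{CGS} the total derivative is taken with the control frozen. The two conventions agree when $\p L/\p q_{(j)}$ is independent of $u$ for all $j\geq1$. In general one must differentiate $u$ to obtain the critical points of the action for a given control curve, and to recover the adjoint equation from \eqref{LCGS}. All our statements use the convention in which $u$ is differentiated.
\end{rem}

\subsection{Variational models}
Condition (i) below is a precise form of the notion of normal type of \cite[Sect.~7.1]{CGS}.

\begin{definition}\label{model}
A controlled Lagrangian $L$ of order $r$ in $q=(x,y)\in\bR^N\times\bR^k$ is a \emph{variational model} of \eqref{system}, of order $r$ and with $k$ \emph{auxiliary variables}, if the following hold.
\begin{itemize}
\item[(i)] There are maps $g(t,z,u)$, $Q(t,z)$ and a differential function $\sZ[q,u]$, with $z$ of any finite dimension, such that the two systems
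\[
\{E(L)=0,\ \ z=\sZ[q,u]\}\qquad\text{and}\qquad\{\dot z=g(t,z,u),\ \ q=Q(t,z)\}
\]
are equivalent. We call $\dot z=g$ the \emph{normal form}.
\item[(ii)] Along every solution, $x$ satisfies \eqref{system} and $\xi=\pi(t,z)$, where $\pi$ is a fixed map which is a submersion in $z$.
\end{itemize}
For a \emph{local} model at $(t_0,\xi_0,u_0)$, this is required only near the jet at $t_0$ of one solution with $\xi(t_0)=\xi_0$ and $u(t_0)=u_0$.
\end{definition}

Equivalence plays the role of the maximal rank conditions of \cite{CGS}. Equality of solution sets would be too weak. For instance, the extremals of $y\,|x_{(m)}-f|^2+y^3$ are exactly the solutions of \eqref{system} with $y=0$, but the linearised equations are $0=0$.

\begin{definition}\label{stable}
A model is \emph{needle stable} if there is a smooth map $P$ such that, along every solution and for all $v$ near $u(t)$,
\[
\frac{\p L}{\p u}\big(t,q_{(0)}(t),\ldots,q_{(r)}(t),v\big)=P(t,z(t),v).
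\]
\end{definition}

The state $z$ changes little under a thin needle variation. In a needle stable model the same is then true of the Pontryagin function $v\mapsto-L(t,q_{(0)},\ldots,q_{(r)},v)$, up to an additive constant (compare \cite[Lemma 7.4]{CGS}).

\subsection{Rich systems}
Let $d=(m+2)^2N$ and let $(\mathbf e_i)$ be the standard basis of $\bR^N$. Denote by $\sP$ the span of the polynomial maps
\[
\rho^j\,\mathbf e_i,\qquad\rho^j\,x^i_{(m-1)}\,\mathbf e_i\qquad(0\leq j<d,\ \ 1\leq i\leq N),
\]
where $\rho$ runs over the coordinates of $\xi$. This space is invariant under translations of $\xi$. For $a\in\bR^M$ we write $f_a=f_u\,a$ and $F_a=F_u\,a$.

\begin{definition}\label{rich}
The system \eqref{system} is \emph{rich} if, for every point $(t,\xi,u)$ of its domain and every element of $\sP$, some $f_a(t,\cdot\,,u)$ has the same $d$-jet at $\xi$ as that element.
\end{definition}

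The basic example is
\begin{equation}\label{hard}
x_{(m)}=u^1P_1(\xi)+\cdots+u^MP_M(\xi),
\end{equation}
where $P_1,\ldots,P_M$ is a basis of $\sP$, so that $M\leq2m(m+2)^2N^3$. A system is also rich near any point where $u\mapsto j^d_\xi f(t,\cdot\,,u)$ is a submersion. For $M\geq N\binom{mN+d}{d}$, this is an open and dense condition on the jet of $f$ at the point.

\subsection{Elimination of variables}
The following lemma is standard in field theory (see e.g.\ \cite{He}).

\begin{lem}\label{elim}
Let $L[q,v,u]$ be a differential function such that $E_v(L)=0$ is equivalent to a system $v=\mathsf V[q,u]$, and let $L'=L|_{v=\mathsf V}$. Then the Euler-Lagrange equations of $L$ in $(q,v)$ are equivalent to $\{v=\mathsf V,\ E_q(L')=0\}$. Moreover $E_u(L')=E_u(L)$ along their solutions.
\end{lem}

\begin{proof}
By the chain rule, $E_q(L')$ is $E_q(L)|_{v=\mathsf V}$ plus a linear differential operator applied to $E_v(L)|_{v=\mathsf V}\equiv0$. The same holds for $E_u$. By Taylor's formula, $E_q(L)-E_q(L)|_{v=\mathsf V}$ is locally a combination of $v-\mathsf V$ and its total derivatives.
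\end{proof}

\section{Models with few auxiliary variables}\label{construction}

Since $\kappa(N,m,r)$ is constant for $r\geq m$, we assume here that $r\leq m$. Set $\bar\mu=\min\{\mu,r\}$ and
\[
b=\left\lceil\frac{mN-\ve}{r+1}\right\rceil,\qquad\alpha=\left\lceil\frac{\mu N-\ve}{\bar\mu+1}\right\rceil,\qquad\text{so that}\quad b+\alpha+\ve=\kappa(N,m,r).
\]
We have $\alpha\leq b$. This is clear if $\mu=0$ or $\mu\geq r$, and in the other cases $\alpha\leq N\leq b$.

\subsection{Moving coordinates}
A \emph{form of level $l$} is a linear function $\sum_{j\leq l}c_j(t)\,x_{(j)}$ of $\xi$. Let $D_0$ be the total derivative with $x_{(m)}$ replaced by $0$.

\begin{lem}\label{chains}
Near $t=0$ there is a system of linear, time dependent coordinates on $\bR^{mN}$ consisting of at most $b$ chains
\[
w_i,\ D_0w_i,\ \ldots,\ D_0^{r_i}w_i\qquad(0\leq r_i\leq r)
\]
and of at most $\ve$ further forms $\eta$. All the $w_i$ have level $m-r$, and all but at most $\alpha$ of them have level $0$.
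\end{lem}

\begin{proof}
Take $b-\alpha$ forms of level $0$ and $\alpha$ forms of level $m-r$, and call them $w_1,\ldots,w_b$. If $\ve=1$, take also a constant form $\eta$. We regard $\eta$ and the $r$-jets at $0$ of the coefficients of the $w_i$ as parameters. We claim that, for almost all parameters, $\eta$ and the $D_0^jw_i$ with $j\leq r$ have no common zero $\xi\neq0$ at $t=0$.

Identify $\xi$ with a polynomial $x(t)$ of degree less than $m$, so that $D_0$ becomes $d/dt$. Suppose $x$ vanishes to order exactly $\nu$ at $0$, and write $s_+=\max\{s,0\}$. As $w$ ranges over the forms of level $l$, the $r$-jet of $w$ along $x$ ranges over all the $r$-jets divisible by $t^{(\nu-l)_+}$. Hence the parameters for which $\xi$ is a common zero form a linear subspace of codimension
\[
c(\nu)=(b-\alpha)(r+1-\nu)_++\alpha\min\{r+1,\,m+1-\nu\}+\ve .
\]
The function $c(\nu)-(m-\nu)N$ is concave on each side of $\nu=r+1$. It is non-negative at $\nu=m$. By the choice of $b$ and $\alpha$, it is also non-negative at $\nu=0$ and, if $r<m$, at $\nu=r+1$. So $c(\nu)\geq(m-\nu)N$ on $[0,m]$. The lines spanned by the $\xi$ of order $\nu$ form a manifold of dimension $(m-\nu)N-1$. The bad parameters therefore have measure zero, as claimed.

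Fix good parameters. The forms then span $(\bR^{mN})^*$ for all $t$ near $0$. List them in the order $w_1,\ldots,w_b,D_0w_1,\ldots,D_0^rw_b,\eta$, and pass to a subinterval on which every initial segment of the list has constant rank. As in \cite{Lu}, discard each form that depends on the preceding ones. Differentiating a dependence relation shows that if $D_0^jw_i$ is discarded, so is $D_0^{j+1}w_i$. The remaining forms are thus as required. Since $D_0$ commutes with translations of time, we can move the subinterval to contain $0$.
\end{proof}

\begin{lem}\label{periodic}
If $r=m$, such coordinates exist for all $t\in\bR$, with periodic coefficients and with exactly $b$ chains.
\end{lem}

\begin{proof}
First let $N=m+1$. Choose a real skew-symmetric $N\times N$ matrix $\Lambda$ with distinct eigenvalues in $\sqrt{-1}\,\mathbb Z$, a cyclic vector $c$ for $\Lambda$, and an $m\times N$ matrix $C_0$ with kernel $\bR c$. Set $w=C_0e^{-t\Lambda}x$.

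Suppose that $w,\ldots,D_0^mw$ vanish at a time $t_1$ on a polynomial $x(t)$ of degree less than $m$. Then $x(t)=\phi(t)e^{t\Lambda}c+O((t-t_1)^{m+1})$ for a smooth scalar function $\phi$, and
\[
0=x^{(m)}(t_1)=e^{t_1\Lambda}\sum_{j=0}^m\binom mj\phi^{(m-j)}(t_1)\,\Lambda^jc .
\]
Since $c$ is cyclic, the $m$-jet of $\phi$ at $t_1$ vanishes, and so $x=0$. Thus these $m(m+1)$ forms are coordinates.

For general $N$, do this on $\lfloor N/(m+1)\rfloor$ disjoint groups of $m+1$ components. For each remaining component use the chain $x^i_{(0)},\ldots,x^i_{(m-1)}$. The number of chains is $N-\lfloor N/(m+1)\rfloor=b$.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}
The change of time $t=t_0+h\tau$ transforms models into models and multiplies $\p f/\p x_{(j)}$ by $h^{m-j}$. We may therefore assume that $t_0=0$ and that $f_\xi$ is as small as we wish, near the given point in case (i) and everywhere in case (ii).

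Use the coordinates $w_{ij}=D_0^jw_i$ and $\eta$ of Lemma~\ref{chains} in case (i), and those of Lemma~\ref{periodic} in case (ii). If there is no $\eta$, the terms involving $\eta$ and $p_0$ below are to be omitted. Set $v_i=w_{ir_i}$. For $j\leq r-2$ the form $w_{ij}$ does not contain $x_{(m-1)}$. So $\dot\xi=F$ reads
\begin{gather}
\dot w_{ij}=w_{i,j+1}\quad(j\leq r_i-2),\qquad\dot w_{i,r_i-1}=v_i+\gamma_i(t)f\quad(r_i\geq1),\label{chaineq}\\
\dot v_i=G_i,\qquad\dot\eta=G_0 .\label{topeq}
\end{gather}
Here the row vectors $\gamma_i$ do not depend on $f$, and $G_i$, $G_0$ are functions of $(t,\xi,u)$. Write $L_0$ in these coordinates. Call $\lambda_{ij}$, with $j<r_i$, the multipliers of \eqref{chaineq}, and $p_i$, $p_0$ those of \eqref{topeq}.

\smallskip
\emph{Step 1: elimination of the $\lambda_{ij}$ and of the $w_{ij}$ with $j\geq1$.}
The Euler-Lagrange equations of the $\lambda_{ij}$ are \eqref{chaineq}. They give $w_{ij}=D^jw_i$ for $j<r_i$, and $v_i+\gamma_if=D^{r_i}w_i$ when $r_i\geq1$. Since $f_\xi$ is small, the latter equations have a unique smooth solution
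\[
v_i=\Phi_i(t,w,\ldots,D^rw,\eta,u).
\]
In case (i) this is the implicit function theorem. In case (ii) it holds globally by the contraction principle, because the $\gamma_i$, the change of coordinates and its inverse are periodic in $t$. We set $\Phi_i=w_i$ when $r_i=0$.

The Euler-Lagrange equations of the $v_i$ with $r_i\geq1$ form a linear algebraic system for the $\lambda_{i,r_i-1}$. Up to sign, its matrix is the transpose of the Jacobian just inverted. The equations of the $w_{ij}$, for $j=r_i-1,\ldots,1$, then give $\lambda_{i,j-1}$ successively. So Lemma~\ref{elim} applies. Up to a total derivative, the result is
\[
L_1=-\sum_i\big(\dot p_i\,\Phi_i+p_iG_i\big)-\dot p_0\,\eta-p_0G_0 ,
\]
with the same substitutions made in $G_i$ and $G_0$. It has order $r$ and contains no derivative of $u$ or of $\eta$.

\smallskip
\emph{Step 2: elimination of $\eta$.}
This step occurs only in case (i). Replace $p_0$ by the variable $y_0=p_0+t\eta$. Up to the total derivative of $t\eta^2/2$, the Lagrangian becomes
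\[
\tfrac12\eta^2-\dot y_0\,\eta-(y_0-t\eta)G_0-\sum_i\big(\dot p_i\,\Phi_i+p_iG_i\big).
\]
Take a solution of \eqref{pont} through the given point with $\lambda\equiv0$. At its jet at $t=0$, the second derivative of this function with respect to $\eta$ equals $1$. Near that jet, we can therefore eliminate $\eta$ by the implicit function theorem and Lemma~\ref{elim}. The result is a controlled Lagrangian $L_2$ of order $r$ in the variables $w_i,p_i,y_0$. If there is no $\eta$, set $L_2=L_1$.

\smallskip
\emph{Step 3: restoring $x$.}
The $w_i$ of level $0$ are independent linear functions of $x$. Complete them to linear coordinates on $\bR^N$ by functions $C'(t)x$. The substitutions of Steps 1 and 2 turn $C'(t)x$ into a function $\Psi$ of $t$, of $u$ and of the $r$-jets of $w_i,p_i,y_0$. Introduce new variables $\phi$ and set
\[
L=L_2+\tfrac12\,|\phi-\Psi|^2 .
\]
Eliminating $\phi$ gives back $L_2$. By Lemma~\ref{elim}, $L$ satisfies Definition~\ref{model}(i) with $z=(\xi,\lambda)$ and normal form \eqref{pont}, and $\phi=C'(t)x$ along the solutions.

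Finally, an invertible linear change of variables replaces $\phi$ and the $w_i$ of level $0$ by $x$. Definition~\ref{model}(ii) then holds with $\pi(t,\xi,\lambda)=\xi$. The other variables are at most $\alpha$ of the $w_i$, at most $b$ multipliers $p_i$, and $y_0$ if present. Their number is at most $\alpha+b+\ve=\kappa(N,m,r)$, and it equals $b$ in case (ii). \qed

\section{The adjoint equation inside an arbitrary model}\label{adjoint}

In Sect.~\ref{adjoint}--\ref{loworder}, $L$ is a local model of a rich system, of order $r$ and with $k$ auxiliary variables, and $n=N+k$. Formula \eqref{kappa} gives $\kappa(N,m,r)\leq mN$. In proving Theorems~\ref{thB} and~\ref{thC} we may therefore assume that $k<mN$, so that
\begin{equation}\label{dlarge}
d>4n\qquad\text{and}\qquad d>mn .
\end{equation}

The jets of solutions form an open set $\sE$ with coordinates $(t,z,u,u_{(1)},\ldots)$. We take it to be a box that restricts finitely many of them. Along a solution, set $\nabla=\frac d{dt}-g_z$ and $B=g_u$. A \emph{variation} is a pair of functions $(\zeta,a)$ with $\nabla\zeta=Ba$. It is a \emph{Jacobi field} if $a\equiv0$. We write $\delta q=(\delta x,\delta y)=Q_z\zeta$ and $\delta\xi=\pi_z\zeta$. Differentiating the identity $\pi_t+\pi_zg=F(t,\pi,u)$ gives
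\begin{equation}\label{project}
\pi_z\nabla=\Big(\frac d{dt}-F_\xi\Big)\pi_z,\qquad\pi_zB=F_u .
\end{equation}
Let $\cL$ be the restriction of $\p L/\p u$ to $\sE$. It is a function of $(t,z,u,\ldots,u_{(r-1)})$, and its variation is
\begin{equation}\label{deltaL}
\delta\cL=L_{uu}\,a+\sum_{j=0}^rL_{uq_{(j)}}\,\delta q^{(j)} .
\end{equation}

\subsection{The symplectic form}
We adapt to controlled Lagrangians the usual covariant phase space construction \cite{Zu,Kh}. The relation between Hamiltonian control systems and their adjoint systems is the theme of \cite{CvdS}.

Let $\delta$ also denote the exterior differential on the jet space at fixed $t$. It commutes with $D$. Integration by parts gives $\delta L=E(L)\,\delta q+L_u\,\delta u+D\theta$, where
\[
\theta=\sum_{j=0}^{r-1}\Pi_j\,\delta q_{(j)},\qquad\Pi_j=\sum_{i=j+1}^r(-D)^{i-j-1}\frac{\p L}{\p q_{(i)}} .
\]
The momenta $\Pi_j$ involve at most $r-1$ derivatives of $u$. The $2$-form $\Omega=\delta\theta$ satisfies
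\begin{equation}\label{green}
D\Omega=-\delta E(L)\wedge\delta q-\delta L_u\wedge\delta u .
\end{equation}

\begin{lem}\label{sympl}
On $\sE$ one has $\Omega=\omega+\beta$, where $\omega$ is a $2$-form in $\delta z$ with coefficients depending only on $(t,z)$, and $\beta$ is a $2$-form in the $\delta u_{(j)}$. The form $\omega$ is non-degenerate, $\omega(\zeta,\zeta')$ is constant for any two Jacobi fields, and
\begin{equation}\label{ham}
(\cL_z\zeta)\cdot a=-\omega(\zeta,Ba)\qquad\text{for all vectors }\zeta,\ a.
\end{equation}
\end{lem}

\begin{proof}
On $\sE$ we have $D\Omega=-\delta\cL\wedge\delta u$, as well as $D\delta z=g_z\delta z+g_u\delta u$ and $D\delta u_{(j)}=\delta u_{(j+1)}$. Suppose that $\Omega$ has terms in $\delta z\wedge\delta u_{(j)}$, and take $j$ maximal. Then $D\Omega$ has terms in $\delta z\wedge\delta u_{(j+1)}$ with the same coefficients, whereas $\delta\cL\wedge\delta u$ has none. So there are no mixed terms. From $\delta\Omega=0$ it follows that $\omega$ is independent of the $u_{(j)}$.

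Evaluating $D\Omega=-\delta\cL\wedge\delta u$ on two Jacobi fields shows that $\omega$ is constant on them. Evaluating it on a Jacobi field and an arbitrary variation then gives \eqref{ham}.

For the non-degeneracy, fix a solution on a short interval $[t_1,t_2]$. Let $\cJ$ and $\sZ'$ be the linearisations in $q$ of $E(L)$ and $\sZ$. By \eqref{green}, any two variations $\varphi,\varphi'$ of $q$ with $u$ fixed satisfy
\[
\tfrac d{dt}\,\Omega(\varphi,\varphi')=\varphi\cdot\cJ\varphi'-\varphi'\cdot\cJ\varphi ,
\]
so $\cJ$ is formally self-adjoint. Substitute $z=\sZ$ in the equivalence of Definition~\ref{model}(i) and linearise. This gives linear differential operators $\cS,\cS'$ with
\[
\nabla\sZ'=\cS\cJ,\qquad\operatorname{Id}-Q_z\sZ'=\cS'\cJ .
\]
Let $\psi$ be any solution of $\nabla^*\psi=0$ and set $\varphi=\cS^*\psi$. Then $\cJ\varphi=(\nabla\sZ')^*\psi=0$. Hence $\zeta=\sZ'\varphi$ is a Jacobi field with $Q_z\zeta=\varphi$.

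Let $\zeta'$ be any Jacobi field. It is the derivative of a family of solutions, so $\cJ Q_z\zeta'=0$ and $\sZ'Q_z\zeta'=\zeta'$. Choose $\varphi'$ equal to $0$ near $t_1$ and to $Q_z\zeta'$ near $t_2$. Then $\cJ\varphi'$ has compact support in $(t_1,t_2)$, and
\[
\psi\cdot\zeta'\big|_{t_2}=\int_{t_1}^{t_2}\psi\cdot\nabla\sZ'\varphi'\,dt=\int_{t_1}^{t_2}\varphi\cdot\cJ\varphi'\,dt=\omega(\zeta,\zeta')\big|_{t_2}.
\]
Thus every covector $\psi(t_2)$ has the form $\omega(\zeta,\cdot)$.
\end{proof}

For $\lambda\in(\bR^{mN})^*$ define the \emph{adjoint direction} $X_\lambda(t,z)$ by $\omega(X_\lambda,\cdot)=\lambda\,\pi_z$. Since $\pi$ is a submersion, the map $\lambda\mapsto X_\lambda$ is injective. Lemma~\ref{sympl} and \eqref{project} give
\begin{equation}\label{Xlambda}
\nabla X_{\lambda(t)}=X_{\dot\lambda+\lambda F_\xi},\qquad\cL_zX_\lambda=-\lambda F_u .
\end{equation}

\subsection{The response operator}\label{response}
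Fix a point of $\sE$ and a control $u(t)$ through it, and translate time so that the point lies over $t=0$. Given a constant covector $\lambda^0$, let $z_s$ be the integral curve of $X_{\lambda^0}(0,\cdot)$ starting at this point. Let $z_s(t)$ be the solution with initial value $z_s$, and let $(\xi_s(t),\lambda_s(t))$ be the solution of \eqref{pont} with initial value $(\pi(0,z_s),\lambda^0)$. By \eqref{Xlambda}, we have $\p_sz_s(t)=X_{\lambda_s(t)}$ and
\begin{equation}\label{dsL}
\p_s\,\cL\big(t,z_s(t),u(t),\ldots\big)=-\lambda_s(t)\,F_u(t,\xi_s(t),u(t)).
\end{equation}

This identity holds for all nearby controls, so we may linearise it with respect to $u$. Let $\cG_sa$ be $\delta\cL$ for the variation $(\zeta,a)$ of $z_s(t)$ with $\zeta(0)=0$. Let $\cH_sa$ be the variation of $\lambda F_u$ in the system \eqref{pont} along $(\xi_s,\lambda_s)$, again with the initial value fixed. Then
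\begin{equation}\label{dsG}
\p_s\cG_s=-\cH_s .
\end{equation}
The linearisation of \eqref{pont} is
\begin{equation}\label{linpont}
\delta\dot\xi=F_\xi\,\delta\xi+F_a,\qquad\delta\dot\lambda=-\delta\lambda\,F_\xi-\lambda F_{\xi\xi}\,\delta\xi-\lambda\,\p_\xi F_a .
\end{equation}
Hence $\cH_s$ has the form
\begin{equation}\label{volterra}
a\longmapsto C(t)a(t)+\int_0^t\Gamma(t,\tau)\,a(\tau)\,d\tau
\end{equation}
with $C$ and $\Gamma$ smooth. For $a,a'\in\bR^M$, its kernel $\Gamma_s$ satisfies
\begin{equation}\label{bracket}
\big(\Gamma_s(0,0)a\big)\cdot a'=\lambda^0\big(\p_\xi F_{a'}\,F_a-\p_\xi F_a\,F_{a'}\big)\big|_{(0,\xi_s(0),u(0))} .
\end{equation}

\section{Lower bounds that do not depend on the order}\label{anyorder}

\subsection{A rank inequality}
Let $\cG$ be a linear operator from smooth $\bR^{n_0}$-valued functions, on an interval around $0$, to smooth vector valued functions. Set $\cG^{[0]}=\cG$ and $\cG^{[j+1]}=t\,\cG^{[j]}-\cG^{[j]}\,t$. Fix $\ell\geq1$. Let $\rk_\nu\cG$ be the rank of the linear map that sends a polynomial $v$ of degree less than $\nu$ to the $(\nu+2\ell)$-jets at $0$ of $\cG^{[1]}v,\ldots,\cG^{[\ell]}v$.

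\begin{lem}\label{rank}
\hfill
\begin{itemize}
\item[(a)] Let $\cG=C(t)+\cB\,\cT$, where $\cT$ is any linear map into smooth $\bR^{k_0}$-valued functions and $\cB$ is a differential operator of order $r$. Then $\rk_\nu\cG\leq(\ell+1)k_0(\nu+2\ell+r+1)$.
\item[(b)] Let $\cG$ have the form \eqref{volterra}, and suppose that $\Gamma(t,0)v_0=O(t^\ell)$ only for $v_0=0$. Then $\rk_\nu\cG=n_0\nu$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The term $C(t)$ commutes with $t$. So the jets in question are linear functions of the $(\nu+2\ell+r)$-jets of $\cT v,\cT(tv),\ldots,\cT(t^\ell v)$.

(b) Suppose that $v=t^pv_0+O(t^{p+1})$ is in the kernel, with $v_0\neq0$ and $p<\nu$. For $j\geq1$, the operator $\cG^{[j]}$ is the integral operator with kernel $(t-\tau)^j\Gamma(t,\tau)$. Write
\[
\Gamma(t,\tau)=\sum_{i<\ell}\frac{(t-\tau)^i}{i!}\,\Gamma^i(\tau)+(t-\tau)^\ell\,\widetilde\Gamma(t,\tau),
\]
and let $h_i$ be the $i$-fold primitive of $\Gamma^iv$ based at $0$. The contribution of $\widetilde\Gamma$ to $\cG^{[j]}v$ is smooth and $O(t^{p+\ell+j+1})$. For $j\leq\ell$ the same is true of $\cG^{[j]}v$, by assumption. Differentiating $j+1$ times, we get
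\[
\sum_{i<\ell}\frac{(i+j)!}{i!}\,h_i=O(t^{p+\ell}),\qquad1\leq j\leq\ell .
\]
The coefficient $(i+j)!/i!$ is $i+1$ times a monic polynomial in $i$ of degree $j-1$, so the matrix of this system is invertible. Thus $h_i=O(t^{p+\ell})$, which forces $\Gamma^i(0)v_0=0$ for all $i<\ell$. This contradicts the hypothesis.
\end{proof}

\subsection{The adjoint directions do not move the state}

\begin{prop}\label{vertical}
For every $\lambda$ one has $\pi_zX_\lambda=0$ on $\sE$.
\end{prop}

\begin{proof}
First let $\lambda^0=dx^i_{(m-1)}$, and suppose that $\pi_zX_{\lambda^0}\neq0$ at some point. We use the notation of Sect.~\ref{response} at that point, and measure the coordinates of $\xi$ from $\xi_0(0)$. The coordinate $\phi=x^i_{(m-1)}$ vanishes on the curve $s\mapsto\xi_s(0)$, because $\lambda^0\pi_zX_{\lambda^0}=\omega(X_{\lambda^0},X_{\lambda^0})=0$. Some other coordinate $\rho$ equals $\gamma s+O(s^2)$ on this curve, with $\gamma\neq0$.

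By richness there are $a_j,a'_l\in\bR^M$, for $0\leq j,l<d$, such that at $t=0$ and $u=u(0)$
\[
f_{a_j}=\rho^j\mathbf e_i+O(|\xi|^{d+1}),\qquad f_{a'_l}=\rho^l\phi\,\mathbf e_i+O(|\xi|^{d+1}).
\]
Since $\phi=0$ on the curve, \eqref{bracket} gives
\[
\big(\Gamma_s(0,0)a_j\big)\cdot a'_l=\rho^{j+l}+O(s^{d+j})+O(s^{d+l+1})=(\gamma s)^{j+l}\big(1+O(s)\big).
\]
By \eqref{dsG}, the operator $\cG_0-\cG_s$ has the form \eqref{volterra}, and its kernel $\Gamma$ satisfies
\[
\big(\Gamma(0,0)a_j\big)\cdot a'_l=\gamma^{j+l}s^{j+l+1}\Big(\frac1{j+l+1}+O(s)\Big).
\]
The Hilbert matrix is invertible, hence so is this $d\times d$ matrix for small $s\neq0$.

Restrict $\cG_0-\cG_s$ to the functions $\sum_jv_j(t)a_j$ and apply Lemma~\ref{rank} with $\ell=1$. Part (b) gives $\rk_\nu=d\nu$. By \eqref{deltaL}, part (a) applies with $k_0=2n$, where $\cT$ gives the variations $\delta q$ along the two solutions. Letting $\nu\to\infty$ we obtain $d\leq4n$, contrary to \eqref{dlarge}.

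So $\pi_zX_{\lambda^0}=0$ everywhere. Apply $\nabla$ to $X_{\lambda^0}$ and use \eqref{project} and \eqref{Xlambda}. This gives $\pi_zX_\lambda=0$ for $\lambda=\p_\xi f^i(t,\xi,u)$, for every $u$ allowed in $\sE$. The linear map $\lambda\mapsto\pi_zX_\lambda$ depends only on $(t,z)$. It therefore also annihilates the covectors $\p_\xi f^i_a$, and by richness these span $(\bR^{mN})^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thB} for $r\geq m$}\label{high}
Use Sect.~\ref{response} with $\lambda^0=dx^1_{(m-1)}$. By Proposition~\ref{vertical}, the solution $(\xi_s,\lambda_s)=(\xi,\lambda)$ does not depend on $s$. Hence $\cH_s=\cH$ does not either, and
\begin{equation}\label{affine}
\cG_s=\cG_0-s\,\cH .
\end{equation}

By richness $f_u$ has rank $N$, so its kernel along the solution is a smooth bundle. Again by richness, we can choose linear maps $R(t):(\bR^{mN})^*\to\ker f_u$, smooth in $t$, such that $\Theta(t)v:=\lambda\,\p_\xi F_{R(t)v}$ satisfies $\Theta(0)=\operatorname{Id}$. For the control variations $a=Rv$, the equations \eqref{project} and \eqref{linpont} give
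\begin{equation}\label{vert}
\delta\xi\equiv0,\qquad\delta\dot\lambda=-\delta\lambda\,F_\xi-\Theta v,\qquad\cH Rv=\lambda F_{uu}Rv+\delta\lambda\,F_u .
\end{equation}

In particular $\delta x\equiv0$, so only $\delta y$ contributes to the sum in \eqref{deltaL}. Lemma~\ref{rank}(a), with $\ell=m$, gives
\[
\rk_\nu(\cG_sR)\leq(m+1)k(\nu+2m+r+1)
\]
for all small $s$. By \eqref{affine}, the minors of the finite matrix defining this rank are polynomials in $s$. Their top coefficients are, up to sign, the corresponding minors for $\cH R$. So $\rk_\nu(\cH R)$ obeys the same bound.

We now check that Lemma~\ref{rank}(b) applies to $\cH R$. By \eqref{vert}, its kernel satisfies $\Gamma(t,0)v_0=-\psi(t)F_u$, where $\dot\psi=-\psi F_\xi$ and $\psi(0)=v_0$. Write $\psi=(\psi_0,\ldots,\psi_{m-1})$. Then $\psi F_u=\psi_{m-1}f_u$, and
\[
\psi_{j-1}=-\dot\psi_j-\psi_{m-1}\,\frac{\p f}{\p x_{(j)}},\qquad1\leq j\leq m-1 .
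\]
If $\Gamma(t,0)v_0=O(t^m)$, then $\psi_{m-1}=O(t^m)$, because $f_u$ is surjective. It follows that $\psi_j=O(t^{j+1})$ for all $j$, so $v_0=0$.

Thus $\rk_\nu(\cH R)=mN\nu$. Letting $\nu\to\infty$ gives $mN\leq(m+1)k$. \qed

\subsection{Proof of Theorem \ref{thC}}
We keep the notation of Sect.~\ref{high}. In a needle stable model, $\cL=P(t,z,u)$ and $L_{uu}=P_v$ along the solutions. So \eqref{deltaL} gives
\[
\cG_sa=P_v\,a+\mathcal K_sa,\qquad\mathcal K_sa:=P_z\zeta=\sum_{j\leq r}L_{uq_{(j)}}\delta q^{(j)},
\]
and $\mathcal K_s$ is an integral operator with smooth kernel. The splitting \eqref{volterra} into a multiplication and an integral operator is unique. Hence \eqref{affine} and \eqref{vert} give $\mathcal K_sRv=\mathcal K_0Rv-s\,\delta\lambda\,F_u$.

Consider the map from polynomials $v$ of degree less than $\nu$ to the $\nu$-jet of $\mathcal K_sRv$ at $0$. It factors through the $(\nu+r)$-jet of $\delta y$, so its rank is at most $k(\nu+r+1)$. As before, the same bound holds for the map from $v$ to the $\nu$-jet of $\delta\lambda\,F_u$. Since $\Theta(0)$ is invertible, $\delta\lambda$ attains every $\nu$-jet with $\delta\lambda(0)=0$. The rank of the last map is therefore $N\nu$, and letting $\nu\to\infty$ gives $k\geq N$. \qed

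\section{The lower bound for Lagrangians of low order}\label{loworder}

In this section $r<m$, so that $\mu=m-r-1$. As before, $\bar\mu=\min\{\mu,r\}$.

\subsection{The function $\p L/\p u$ determines the state}

\begin{lem}\label{determines}
After shrinking $\sE$, the following hold.
\begin{itemize}
\item[(a)] If $a(t_0)=0$ and the $r$-jet of $\delta q$ at $t_0$ vanishes, then $\delta\xi(t_0)=0$.
\item[(b)] Every $X_\lambda$ lies in the image of $B$.
\end{itemize}
\end{lem}

\begin{proof}
Let $d'\cL$ be the differential of $\cL$ with respect to $(z,u_{(1)},\ldots,u_{(r-1)})$, with $t$ and $u$ fixed. By \eqref{deltaL} and \eqref{dlarge}, its rank is at most $(r+1)n<d$. Shrink $\sE$ so that this rank is constant. We claim that $\delta\xi=0$ on the kernel of $d'\cL$.

Otherwise there is a curve in a fibre of $\cL$, with $t$ and $u$ fixed, whose projection $\xi_s$ has non-zero velocity at $s=0$. By the constant rank theorem, the image of $d'\cL$ is the same subspace $W$ at all points of this curve near $s=0$. By \eqref{Xlambda}, $W$ contains all the covectors $f^1_u(t,\xi_s,u)$. Choose a coordinate $\rho$, measured from $\xi_0$, with $\rho(\xi_s)=\gamma s+O(s^2)$ and $\gamma\neq0$. By richness there are $a_0,\ldots,a_{d-1}$ with
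\[
f^1_{a_j}(t,\xi_s,u)=(\gamma s)^j+O(s^{j+1}).
\]
These $d$ functions of $s$ are linearly independent. So $\dim W\geq d$, a contradiction.

The claim and \eqref{deltaL} give (a). For (b), let $\zeta$ be $\omega$-orthogonal to the image of $B$. Then $\cL_z\zeta=0$ by \eqref{ham}. So $\pi_z\zeta=0$ by the claim, and $\zeta$ is $\omega$-orthogonal to every $X_\lambda$. Since $\omega$ is non-degenerate, (b) follows.
\end{proof}

Fix a solution in $\sE$. Only finitely many ranks are required to be constant below, and we arrange this by passing to subintervals of time. Along the solution, consider the bundles
\[
A=\{X_\lambda\ :\ \lambda\in(\bR^{mN})^*\},\qquad I=Q_z(A),\qquad S=A\cap\ker Q_z,\qquad S^+=S+\nabla S .
\]
The bundle $A$ has rank $mN$, and it is preserved by $\nabla$ because of \eqref{Xlambda}. By Proposition~\ref{vertical}, $I$ lies in the space $\bR^k$ of the auxiliary variables. We now use the letters $b$ and $\alpha$ for the ranks
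\[
b=\operatorname{rank}I,\qquad\alpha=k-b,\qquad\text{and we set}\qquad c=\operatorname{rank}(A/S^+).
\]
Let $B^+$ be a smooth right inverse of $B$ on its image. By Lemma~\ref{determines}(b), \emph{every} section $\sigma$ of $A$ defines a variation $(\sigma,B^+\nabla\sigma)$, and this variation has $\delta\xi\equiv0$.

\subsection{The variables that detect the adjoint directions}

\begin{lem}\label{first}
One has $(r+1)(b-c)\geq mN-c$.
\end{lem}

\begin{proof}
Set $S_{-1}=S^+$ and $S_0=S$. For $0\leq j<r$, let $S_{j+1}$ be the kernel of the bundle map $S_j\to A/S_j$ induced by $\nabla$. Then $\nabla$ induces injections $S_j/S_{j+1}\to S_{j-1}/S_j$. So each of these quotients has rank at most $\operatorname{rank}(S^+/S)=b-c$. If $S_r=0$, we get $mN-b=\operatorname{rank}S\leq r(b-c)$, which is the assertion.

To see that $S_r=0$, let $\sigma$ be a section of $S_r$ and fix $t_0$. The section
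\[
\hat\sigma=\sum_{j=0}^r\frac{(t_0-t)^j}{j!}\,\nabla^j\sigma
\]
lies in $S$. It satisfies $\hat\sigma(t_0)=\sigma(t_0)$ and $\nabla\hat\sigma=O((t-t_0)^r)$. The corresponding variation has $\delta q\equiv0$, and the $(r-1)$-jet of $a$ at $t_0$ vanishes. So all the $\delta q_{(j)}$ and $\delta\Pi_j$ vanish on it at $t_0$, and it lies in the kernel of $\Omega$ there. Pairing it with the Jacobi fields and using Lemma~\ref{sympl}, we get $\omega(\sigma(t_0),\cdot)=0$. Hence $\sigma(t_0)=0$.
\end{proof}

\subsection{The variables that carry the high derivatives}

\begin{lem}\label{second}
One has $(\bar\mu+1)\alpha\geq\mu N-c$.
\end{lem}

\begin{proof}
Choose a smooth complement of $I$ in $\bR^k$, and let $\chi\in\bR^\alpha$ be the component of $\delta y$ in it. Let $\sV$ be the space of variations for which $a(t)$ lies in a fixed smooth complement of $\ker f_u$. Since $\delta x^{(m)}=f_\xi\,\delta\xi+f_ua$ and $\pi$ is a submersion, $\delta x$ is an arbitrary function on $\sV$, and $a(t)$ is determined by its $m$-jet at $t$.

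Fix $t_0$. Let $\sV_0\subset\sV$ be the subspace on which $a(t_0)$ and the $r$-jets of $\delta x$ and $\chi$ at $t_0$ vanish. Let $Y$ be the space of values of $\delta\xi(t_0)$ on $\sV_0$. We show that
\begin{equation}\label{Y}
\mu N-(\bar\mu+1)\alpha\ \leq\ \dim Y\ \leq\ c .
\end{equation}

\emph{The first inequality.} At each time, let $\cX_j$ and $\cN_j$ be the spaces of linear functionals on $\sV$ spanned by the $j$-jets of $\delta x$ and of $\chi$, respectively. These functionals are combinations of $\zeta,a,\dot a,\ldots$ with smooth coefficients. We may thus assume that $\cN_r$ and the $\cN_r\cap\cX_j$, for $r\leq j\leq m$, are smooth bundles. We claim that
\[
\dim\,(\cN_r\cap\cX_j)/(\cN_r\cap\cX_{j-1})\leq\alpha,\qquad r<j\leq m .
\]
This follows from the usual count for the rank of a differential input-output system (cf.\ \cite{Fl}). If the claim failed, there would be $\alpha+1$ scalar identities on $\sV$ of the form
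\[
\sum_{i\leq j}g_i(t)\,\delta x^{(i)}=\sum_{i\leq r}g'_i(t)\,\chi^{(i)},
\]
with linearly independent leading coefficients $g_j$. Their derivatives of orders $0,\ldots,s$ would give $(\alpha+1)(s+1)$ independent elements of $\cN_{r+s}$. That space has dimension at most $\alpha(r+s+1)$, which is impossible for large $s$.

By the claim and the bound $\dim\cN_r\leq(r+1)\alpha$, the quotient $(\cN_r\cap\cX_m)/(\cN_r\cap\cX_r)$ has dimension at most $\min\{m-r,r+1\}\,\alpha=(\bar\mu+1)\alpha$. Now $\cX_m\cap(\cX_r+\cN_r)=\cX_r+(\cN_r\cap\cX_m)$. So, on the common kernel of $\cX_r+\cN_r$, the $m$-jets of $\delta x$ fill a space of dimension at least $(\mu+1)N-(\bar\mu+1)\alpha$. The equation $a(t_0)=0$ imposes at most $N$ conditions on these jets, and makes them determined by $\delta\xi(t_0)$. This gives the first inequality.

\smallskip
\emph{The second inequality.} Using a fixed right inverse of $Q_z:A\to I$, associate linearly with each $(\zeta,a)\in\sV_0$ a section $\sigma$ of $A$ such that $Q_z\sigma$ cancels the $I$-component of $\delta y$. The $r$-jet of $Q_z(\zeta+\sigma)$ at $t_0$ then vanishes.

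Suppose that $\nabla\sigma(t_0)\in S^+$. Every vector of $S^+(t_0)$ has the form $\nabla\sigma'(t_0)$ for a section $\sigma'$ of $S$. Subtracting such a section from $\sigma$, we make $\nabla\sigma(t_0)=0$ without changing $Q_z\sigma$. The variation $(\zeta+\sigma,\ a+B^+\nabla\sigma)$ now satisfies the hypotheses of Lemma~\ref{determines}(a). It has the same $\delta\xi$ as $(\zeta,a)$, so $\delta\xi(t_0)=0$.

Thus the map $\sV_0\to Y$ vanishes on the kernel of the map $\sV_0\to(A/S^+)(t_0)$ given by $\nabla\sigma(t_0)$. Hence $\dim Y\leq c$, and \eqref{Y} is proved.
\end{proof}

\subsection{Proof of Theorem \ref{thB} for $r<m$}
If $\mu=0$, then $r+1=m$, and Lemma~\ref{first} gives $k\geq b\geq N=\kappa(N,m,r)$. If $\mu\geq1$, Lemmas~\ref{first} and~\ref{second} give
\[
k=b+\alpha\ \geq\ h(c):=c+\left\lceil\frac{mN-c}{r+1}\right\rceil+\left\lceil\frac{\mu N-c}{\bar\mu+1}\right\rceil .
\]
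Both denominators are at least $2$, so $h(c+2)\geq h(c)$ for all $c\geq0$. Hence $k\geq\min\{h(0),h(1)\}$. Finally, $h(1)=h(0)-1$ if both divisions in \eqref{kappa} leave remainder $1$, and $h(1)\geq h(0)$ otherwise. So $k\geq h(0)-\ve=\kappa(N,m,r)$. \qed

\section{Two examples and concluding remarks}\label{final}

\subsection{Two examples}
For six equations of order five, the classical formulation has $54$ auxiliary variables, while \eqref{LCGS} has $6$ and is of order $5$. The exact worst case numbers are
\[
\begin{array}{c|ccccc}
r&1&2&3&4&\geq5\\ \hline
\kappa(6,5,r)&24&14&11&6&5
\end{array}
\]

The mechanism that saves a multiplier can be seen on the system $\ddot x=u$ in $\bR^3$. Replace $x^2$ and $x^3$ by $w_1=x^2-tx^1$ and $w_2=x^3-\frac{t^2}2x^1$. Along the solutions, $\dot x^1$ and $x^1$ are equal, respectively, to
\[
\Phi_1=\tfrac12\big(u^2-tu^1-\ddot w_1\big),\qquad\Phi_0=u^3-\tfrac{t^2}2u^1-\ddot w_2-2t\,\Phi_1 .
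\]
Consider the second order Lagrangian with two auxiliary variables
\[
L=\dot y_1\Phi_0+(y_1+\dot y_2)\,\Phi_1+y_2\,u^1+\tfrac12\,(x^1-\Phi_0)^2 .
\]
The equations of $x^1,y_1,y_2$ are $x^1=\Phi_0$, $D\Phi_0=\Phi_1$ and $D\Phi_1=u^1$. Together they are equivalent to $\ddot x=u$. The equations of $w_1,w_2$ then reduce to $\dddot y_1=0$ and $\dddot y_2=3\ddot y_1$. So all six adjoint variables are carried by two functions.

\subsection{Concluding remarks}
The global models of Theorem~\ref{thA}(ii) are sufficient for the Principle of Minimal Labour of \cite{CS,CGS}. By Lemma~\ref{elim}, they satisfy $\p L/\p u=-\lambda F_u$ along the solutions. Take a terminal cost $C$ and a homotopy of controls $u(t,s)$. Keep $\xi(0)$ fixed and impose $\lambda(T)=-dC$. Integrating the identity $\p_t(\lambda\,\p_s\xi)=\lambda F_u\,\p_su$, we find that the terminal costs at $s=0$ and $s=1$ satisfy
\[
C_1-C_0=\int_0^1\!\!\int_0^T\frac{\p L}{\p u}\cdot\frac{\p u}{\p s}\;dt\,ds .
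\]
This is the homotopy formula with no corrective term. On the other hand, if the system is rich and $N>m$, Theorem~\ref{thC} shows that these models are not needle stable.

Two questions remain. Our lower bounds use many controls, and we have not determined the worst case when $M$ is prescribed together with $N$, $m$ and $r$. Also, for $r<m-1$ our construction is only local, and we do not know whether $\kappa(N,m,r)$ variables always suffice on a prescribed time interval.

\begin{thebibliography}{99}

\bibitem{Ba} H. Bateman, {\it On dissipative systems and related variational principles}, Phys. Rev. {\bf 38} (1931), 815--819.

\bibitem{CGS} F. Cardin, C. Giannotti and A. Spiro, {\it Control problems with differential constraints of higher order}, Nonlinear Anal. {\bf 207} (2021), 112263; arXiv:2006.16023.

\bibitem{CGS2} F. Cardin, C. Giannotti and A. Spiro, {\it On the Pontryagin Maximum Principle under differential constraints of higher order}, arXiv:2110.06602.

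\bibitem{CS} F. Cardin and A. Spiro, {\it Pontryagin maximum principle and Stokes theorem}, J. Geom. Phys. {\bf 142} (2019), 274--286.

\bibitem{CvdS} P. E. Crouch and A. J. van der Schaft, Variational and Hamiltonian control systems, Lecture Notes in Control and Information Sciences 101, {\it Springer-Verlag, Berlin}, 1987.

\bibitem{Fl} M. Fliess, {\it A note on the invertibility of nonlinear input-output differential systems}, Systems Control Lett. {\bf 8} (1986), 147--151.

\bibitem{GK} D. M. Gitman and V. G. Kupriyanov, {\it On the action principle for a system of differential equations}, arXiv:0710.4532.

\bibitem{He} M. Henneaux, {\it Elimination of the auxiliary fields in the antifield formalism}, Phys. Lett. B {\bf 238} (1990), 299--304.

\bibitem{Kh} I. Khavkine, {\it Covariant phase space, constraints, gauge and the Peierls formula}, Int. J. Mod. Phys. A {\bf 29} (2014), 1430009.

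\bibitem{Ko} M. Konopik, S. Leyendecker, S. Maslovskaya, S. Ober-Bl\"obaum and R. T. Sato Mart\'in de Almagro, {\it A new Lagrangian approach to optimal control of second-order systems}, Nonlinearity {\bf 38} (2025), no.~11; arXiv:2503.04466.

\bibitem{Lu} D. G. Luenberger, {\it Canonical forms for linear multivariable systems}, IEEE Trans. Automat. Control {\bf 12} (1967), 290--293.

\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, The mathematical theory of optimal processes, {\it Pergamon Press, Macmillan, New York}, 1964.

\bibitem{SS} A. Sharapov and D. Shcherbatov, {\it On auxiliary fields and Lagrangians for relativistic wave equations}, arXiv:2308.02074.

\bibitem{Zu} G. J. Zuckerman, {\it Action principles and global geometry}, in ``Mathematical aspects of string theory'', World Scientific, Singapore, 1987, 259--284.

\end{thebibliography}
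\end{document}
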